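# A short convergence proof for golden ratio projection contraction algorithms for pseudo-monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang and Chu studied two golden ratio projection contraction algorithms for a solvable variational inequality with a Lipschitz continuous operator in a real Hilbert space. They proved weak convergence when the operator is pseudo-monotone and sequentially weakly continuous, and R-linear convergence when it is strongly pseudo-monotone. We give one short, self-contained proof of these four theorems, for all of the original parameters. Both algorithms turn out to be the ordinary projection contraction method with a different relaxation factor, so one distance estimate covers them. Weak cluster points are identified with a single fixed test point on a segment, which replaces the usual perturbation argument and the appeal to Minty's lemma. The proof needs pseudo-monotonicity only on the feasible set.

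**Keywords:** variational inequalities; projection contraction method; golden ratio; pseudo-monotone operator; weak convergence; linear rate

**Mathematics Subject Classification:** 47H05, 47J20, 47J25, 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We consider the problem of finding $p\in C$ such that

$$\langle Ap,x-p\rangle\ge 0,\quad \forall x\in C, \tag{1.1}$$

and we write $S$ for its solution set.

For each $\lambda>0$, the solutions are the fixed points of $P_C(I-\lambda A)$. Iterating this map can fail even for monotone Lipschitz operators. Korpelevich [1] obtained convergence by adding a second projection. The projection contraction method of He [2] and of Solodov and Tseng [3] (see also [4]) uses an explicit correction instead:

$$\begin{cases} y_n=P_C(v_n-\lambda Av_n),\\ d_n=v_n-y_n-\lambda(Av_n-Ay_n),\\ v_{n+1}=v_n-\gamma\beta_nd_n,\qquad \beta_n=\langle v_n-y_n,d_n\rangle/\|d_n\|^2,\end{cases} \tag{1.2}$$

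with $\gamma\in(0,2)$. Shehu and Iyiola [5] studied a version with alternating inertia for pseudo-monotone operators.

Zhang and Chu [6] combined (1.2) with a non-monotone adaptive step-size and with the averaging step of Malitsky's golden ratio algorithm [7],

$$v_n=\frac{\psi-1}{\psi}u_n+\frac1\psi v_{n-1},\qquad \psi>1. \tag{1.3}$$

Here $u_n$ is the output of the previous correction. Their main result [6, Theorem 3.1] is that $\{u_n\}$ converges weakly to a solution if $S\ne\emptyset$ and $A$ is Lipschitz continuous, pseudo-monotone and sequentially weakly continuous. They also obtain an R-linear rate under strong pseudo-monotonicity, and they prove both results again for an alternating variant.

Their proof has two main parts: a Lyapunov function involving both $u_n$ and $v_{n-1}$, and the identification of weak cluster points. The first part simplifies once $u_n$ is eliminated, as Alacaoglu, Böhm and Malitsky [8, Section 2.1] did for Malitsky's algorithm.

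For the second part, the shortest earlier argument known to us is the one used by Vuong [9] and by Boţ, Csetnek and Vuong [10, Theorem 2.1]. It is also followed in [6] and, in the quasimonotone setting, in [11]. It treats the case $Aq=0$ at a cluster point $q$ separately and otherwise bounds $\|Ay_k\|$ away from zero. It then chooses $\epsilon_k\downarrow0$ and a further subsequence, and applies pseudo-monotonicity at the moving points $x+\epsilon_kAy_k/\|Ay_k\|^2$, which may lie outside $C$. Finally it passes to the limit and invokes Minty's lemma.

The proof below simplifies both parts.

- The averaging (1.3) only multiplies the relaxation factor $\gamma$ by $1-1/\psi$. The distance from $v_n$ to any solution is therefore eventually nonincreasing. No auxiliary Lyapunov function is needed, and the alternating algorithm needs no separate analysis.
- One fixed test point in $C$ replaces the whole perturbation argument (Lemma 2.1). This lemma does not depend on the algorithm, so it also shortens the corresponding step in [9, 10].
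- A count of the step-size reductions replaces the proof that the step-sizes converge (Lemma 3.1).

Several ingredients are not new. The computation in Lemma 3.2, including the bound $\beta_n\ge1/2$, is the classical one for (1.2) [2–4]. The step from it to a linear rate is as in [6]. Testing on a segment goes back to Minty [12] and is used for generalized monotone operators in [13, 14]. Lemma 2.1 applies that idea directly to a sequence of approximate solutions.

Section 2 contains two lemmas on weak limits. Section 3 proves weak and R-linear convergence, and Section 4 reads off the results for the alternating algorithm. Section 5 gives an example on the range of the parameters.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. We use three standard facts without proof: bounded sequences in $H$ have weakly convergent subsequences, $C$ is weakly closed, and the metric projection $P_C$ satisfies

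$$\langle w-P_Cw,\,x-P_Cw\rangle\le0,\quad \forall w\in H,\ x\in C. \tag{2.1}$$

**Definition 2.1.** *The operator $A$ is*

*(a) pseudo-monotone on $C$ if, for all $x,y\in C$,*

$$\langle Ay,x-y\rangle\ge0\ \Longrightarrow\ \langle Ax,x-y\rangle\ge0;$$

*(b) $\eta$-strongly pseudo-monotone on $C$, where $\eta>0$, if the same hypothesis implies $\langle Ax,x-y\rangle\ge\eta\|x-y\|^2$;*

*(c) $L$-Lipschitz continuous, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;*

*(d) sequentially weakly continuous if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.*

**Definition 2.2.** *A sequence $\{x_n\}$ converges R-linearly to $p$ if $\limsup_{n\to\infty}\|x_n-p\|^{1/n}<1$.*

**Lemma 2.1.** *Let $A$ be pseudo-monotone on $C$ and sequentially weakly continuous. If $y_k\in C$, $y_k\rightharpoonup q$ and*

$$\liminf_{k\to\infty}\,\langle Ay_k,x-y_k\rangle\ge0,\quad\forall x\in C, \tag{2.2}$$

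*then $q\in S$.*

*Proof.* We have $q\in C$. Suppose that $\langle Aq,x-q\rangle<0$ for some $x\in C$. By continuity, we can fix $t\in(0,1)$ so small that $z=q+t(x-q)\in C$ satisfies $\langle Az,x-q\rangle<0$. Then

$$\langle Az,z-y_k\rangle\to t\langle Az,x-q\rangle<0,$$

so pseudo-monotonicity forces $\langle Ay_k,z-y_k\rangle<0$ for all large $k$. For these $k$,

$$\langle Ay_k,x-y_k\rangle<\langle Ay_k,x-z\rangle\to(1-t)\langle Aq,x-q\rangle<0,$$

which contradicts (2.2). □

**Lemma 2.2** (Opial [15]). *Let $S\neq\emptyset$. Suppose that $\|v_n-p\|$ converges for every $p\in S$ and that every weak cluster point of $\{v_n\}$ lies in $S$. Then $\{v_n\}$ converges weakly to a point of $S$.*

*Proof.* The sequence is bounded, so it suffices to show that any two weak cluster points $q,q'$ coincide. Since $\|v_n-q\|^2-\|v_n-q'\|^2$ converges, so does $\langle v_n,q-q'\rangle$. Its limit equals both $\langle q,q-q'\rangle$ and $\langle q',q-q'\rangle$, whence $q=q'$. □

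## 3. The golden ratio projection contraction algorithm

**Assumption 3.1.**

*(a) $A$ is $L$-Lipschitz continuous on $H$ and pseudo-monotone on $C$.*

*(b) $S\ne\emptyset$.*

*(c) $\xi_n\ge1$, $\tau_n>0$ and $\sum_{n\ge1}(\xi_n-1+\tau_n)<\infty$.*

We let the averaging weight depend on $n$, so that one statement covers both algorithms of [6].

**Algorithm 3.1.**

**Step 0:** Choose $v_1\in H$, $\lambda_1>0$, $\mu\in(0,1)$, $\gamma>0$ and weights $\theta_n$ such that, for some constants $a,b$,

$$0<a\le\gamma_n:=\gamma\theta_n\le b<2,\quad\forall n\ge1. \tag{3.1}$$

Set $n=1$.

**Step 1:** Put $y_n=P_C(v_n-\lambda_nAv_n)$ and $r_n=v_n-y_n$. Stop if $r_n=0$.

**Step 2:** Put

$$d_n=r_n-\lambda_n(Av_n-Ay_n),\qquad \beta_n=\frac{\langle r_n,d_n\rangle}{\|d_n\|^2},$$

$$\lambda_{n+1}=\min\left\{\frac{\mu\|r_n\|}{\|Av_n-Ay_n\|},\ \xi_n\lambda_n+\tau_n\right\}. \tag{3.2}$$

Here $\beta_n=0$ if $d_n=0$, and the quotient in (3.2) is $+\infty$ if $Av_n=Ay_n$.

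**Step 3:** Put

$$u_{n+1}=v_n-\gamma\beta_nd_n,\qquad v_{n+1}=\theta_nu_{n+1}+(1-\theta_n)v_n.$$

Increase $n$ by one and return to Step 1.

**Remark 3.1.** Algorithm 3.1 of [6] is the case $\theta_n\equiv1-1/\psi$, with $\psi>1$, $\gamma\in(0,2)$ and $v_1$ obtained from arbitrary $u_1,v_0\in H$ by (1.3). Our $y_n$ is called $\overline u_n$ there. Condition (3.1) holds with $a=b=\gamma(1-1/\psi)$.

Step 3 can be rewritten as

$$v_{n+1}=v_n-\gamma_n\beta_nd_n,\qquad u_{n+1}=v_n+\frac{\gamma}{\gamma_n}(v_{n+1}-v_n). \tag{3.3}$$

Thus $\{v_n\}$ follows (1.2) with step-size $\lambda_n$ and relaxation factor $\gamma_n$, and $\{u_n\}$ can be recovered from it afterwards.

Since $v_n-\lambda_nAv_n-y_n=d_n-\lambda_nAy_n$, inequality (2.1) gives

$$\lambda_n\langle Ay_n,x-y_n\rangle\ge\langle d_n,x-y_n\rangle,\quad\forall x\in C. \tag{3.4}$$

If the algorithm stops, then $d_n=0$ and (3.4) shows that $v_n=y_n\in S$. From now on we consider runs that do not stop. Put $m=\min\{\lambda_1,\mu/L\}$ and fix $\rho\in(\mu,1)$.

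**Lemma 3.1.** *Under Assumption 3.1, $\lambda_n\ge m$ for all $n$, and there is $N$ such that*

$$\|r_n-d_n\|\le\rho\|r_n\|,\quad\forall n\ge N. \tag{3.5}$$

*Proof.* By (3.2), $\lambda_{n+1}\ge\min\{\mu/L,\lambda_n\}$, so $\lambda_n\ge m$. Hence $\lambda_{n+1}\le e^{\varepsilon_n}\lambda_n$, where $\varepsilon_n=\xi_n-1+\tau_n/m\ge0$ has a finite sum $E$.

If the inequality in (3.5) fails at $n$, that is, if $\lambda_n\|Av_n-Ay_n\|>\rho\|r_n\|$, then (3.2) gives $\lambda_{n+1}\le(\mu/\rho)\lambda_n$. So $j$ failures among the first $n$ indices imply

$$m\le\lambda_{n+1}\le\lambda_1e^E(\mu/\rho)^j.$$

As $\mu/\rho<1$, this bounds $j$ independently of $n$. □

**Lemma 3.2.** *Let Assumption 3.1 hold. Let $\eta=0$, or let $\eta>0$ be such that $A$ is $\eta$-strongly pseudo-monotone on $C$. Put $c=a(2-b)(1-\rho^2)/4$. Then, for all $p\in S$ and $n\ge N$,*

$$\|v_{n+1}-p\|^2\le\|v_n-p\|^2-c\|r_n\|^2-am\eta\|y_n-p\|^2. \tag{3.6}$$

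*Proof.* By (3.5),

$$2\langle r_n,d_n\rangle=\|d_n\|^2+\|r_n\|^2-\|r_n-d_n\|^2\ge\|d_n\|^2+(1-\rho^2)\|r_n\|^2.$$

As $r_n\neq0$, it follows that $d_n\ne0$ and

$$\beta_n\ge\tfrac12,\qquad\langle r_n,d_n\rangle\ge\tfrac12(1-\rho^2)\|r_n\|^2. \tag{3.7}$$

Since $\langle Ap,y_n-p\rangle\ge0$, we have $\langle Ay_n,y_n-p\rangle\ge\eta\|y_n-p\|^2$. So (3.4) with $x=p$ gives $\langle d_n,y_n-p\rangle\ge m\eta\|y_n-p\|^2$. Using (3.3), $v_n-p=r_n+(y_n-p)$ and $\beta_n\|d_n\|^2=\langle r_n,d_n\rangle$, we obtain

$$\begin{aligned}\|v_n-p\|^2-\|v_{n+1}-p\|^2&=2\gamma_n\beta_n\langle d_n,v_n-p\rangle-\gamma_n^2\beta_n^2\|d_n\|^2\\&=\gamma_n\beta_n\big[(2-\gamma_n)\langle r_n,d_n\rangle+2\langle d_n,y_n-p\rangle\big].\end{aligned}$$

Inserting the lower bounds just found, together with (3.1), gives (3.6). □

**Theorem 3.1.** *Let Assumption 3.1 hold and let $A$ be sequentially weakly continuous. Then the sequences $\{u_n\}$ and $\{v_n\}$ of Algorithm 3.1 converge weakly to the same point of $S$.*

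*Proof.* By (3.6) with $\eta=0$, the sequence $\|v_n-p\|$ converges for each $p\in S$, and $r_n\to0$. Hence $\{y_n\}$ is bounded, and $d_n\to0$ by (3.5). For every $x\in C$, (3.4) now gives

$$\langle Ay_n,x-y_n\rangle\ge-\frac1m\|d_n\|\,\|x-y_n\|\to0.$$

If $v_{n_k}\rightharpoonup q$, then $y_{n_k}\rightharpoonup q$, and so $q\in S$ by Lemma 2.1. By Lemma 2.2, $\{v_n\}$ converges weakly to a point of $S$. Since $0<\gamma/\gamma_n\le\gamma/a$, (3.3) shows that $\{u_n\}$ has the same weak limit. □

**Theorem 3.2.** *Let Assumption 3.1 hold and let $A$ be $\eta$-strongly pseudo-monotone on $C$. Then (1.1) has a unique solution $p$, and the sequences $\{u_n\}$ and $\{v_n\}$ of Algorithm 3.1 converge R-linearly to $p$.*

*Proof.* Let $p\in S$ and $\kappa=\frac12\min\{c,am\eta\}\in(0,1)$. Since $\|v_n-p\|^2\le2\|r_n\|^2+2\|y_n-p\|^2$, (3.6) gives

$$\|v_{n+1}-p\|^2\le(1-\kappa)\|v_n-p\|^2,\quad\forall n\ge N.$$

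By (3.3), $\|u_{n+1}-p\|\le(1+2\gamma/a)\|v_n-p\|$ for $n\ge N$. Both sequences therefore converge R-linearly to $p$. As $p\in S$ was arbitrary, $S=\{p\}$. □

By Remark 3.1, these two theorems contain Theorems 3.1 and 3.2 of [6].

## 4. The alternating algorithm

**Algorithm 4.1** ([6, Algorithm 4.1]). Take $\psi>1$, $\gamma\in(0,2)$ and $u_1,v_0\in H$. Define $v_n$ by (1.3) for odd $n$ and by $v_n=u_n$ for even $n$. Compute $y_n$, $\lambda_{n+1}$ and $u_{n+1}$ as in Algorithm 3.1, with the same stopping rule.

**Theorem 4.1.** *Let Assumption 3.1 hold, and let $\{u_n\}$ be an infinite sequence generated by Algorithm 4.1.*

*(i) If $A$ is sequentially weakly continuous, then $\{u_n\}$ converges weakly to a point of $S$.*

*(ii) If $A$ is strongly pseudo-monotone on $C$, then $\{u_n\}$ converges R-linearly to the unique solution of (1.1).*

*Proof.* This is Algorithm 3.1 with $\theta_n=1$ for odd $n$ and $\theta_n=1-1/\psi$ for even $n$. Condition (3.1) holds with $a=\gamma(1-1/\psi)$ and $b=\gamma$, so Theorems 3.1 and 3.2 apply. □

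This contains Theorems 4.1 and 4.2 of [6].

## 5. An example

For the constant weight $\theta=1-1/\psi$, condition (3.1) reads

$$0<\gamma<\frac{2\psi}{\psi-1}. \tag{5.1}$$

This is wider than the range $0<\gamma<2$ in [6], and the upper bound cannot be improved.

**Example 5.1.** Let $H=\mathbb R$, $C=\{0\}$, $Ax=x$, $v_1\ne0$ and $\lambda_1\le\mu$. The operator satisfies the hypotheses of Theorems 3.1 and 3.2, and $S=\{0\}$. As long as $v_n\neq0$, we have $y_n=0$, $\lambda_n\le\mu<1$, $d_n=(1-\lambda_n)v_n$ and $\beta_nd_n=v_n$. Hence

$$v_{n+1}=(1-\gamma\theta)v_n,\qquad u_{n+1}=(1-\gamma)v_n.$$

If $\gamma\ge2\psi/(\psi-1)$, then $\gamma\theta\ge2$ and $\gamma>2$. The algorithm never stops and $|u_{n+1}|\ge|v_n|\ge|v_1|$ for all $n$, so $\{u_n\}$ does not converge to the solution.

## 6. Conclusions

Both algorithms of [6] are relaxed projection contraction methods, and their four convergence theorems follow from the single estimate (3.6). The linear rates are immediate from it, and weak convergence needs in addition only Lemmas 2.1 and 2.2. No hypothesis has been added to those of [6]. Pseudo-monotonicity is used only on $C$, and for the non-alternating algorithm the admissible range of $\gamma$ extends to (5.1).

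## Use of AI tools declaration

This article was written by an AI system.
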